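# On the Hardness of Learning Width Two Branching Programs with Few Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergadano, Bshouty, Tamon and Varricchio learn width two branching programs with $k$ sinks from equivalence queries in time $n^{O(k)}$. We ask how far this can be improved. The following lower bounds hold for monotone width two programs and allow arbitrary hypotheses.

1. For every large constant $k$, a polynomial time learner without membership queries needs $n^{\Omega(\sqrt k)}$ examples or equivalence queries, assuming the Applebaum–Lovett conjecture on the XOR-MAJ generator. The known reduction through $k$-term DNF gives $n^{\Omega(\log k)}$.
2. For $k=(\log n)^\kappa$ with fixed $0<\kappa<2$, and any fixed $\epsilon>0$, no learner without membership queries runs in time $n^{k^{1/2-\epsilon}}$. This assumes that Learning with Errors in dimension $d$ needs time $2^{d^{1-o(1)}}$.
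3. Under either assumption, and given nonuniform one-way functions, no learner with membership queries runs in time $2^{k/6}n^{O(1)}$, and $\omega(\log n)$ sinks are not learnable in polynomial time. Both statements are false for $k$-term DNF.

**Keywords:** Width two branching programs. Hardness of learning. Decision lists. Local pseudorandom generators. Learning with Errors.

## 1 Introduction

Width two branching programs were studied by Borodin *et al.* [BDFP86]. With two sinks they are decision lists with parities at the leaves, and they are PAC learnable [BTW98]. Bergadano *et al.* [BBTV97, Theorem 4.1] learn programs with any fixed number $k$ of sinks from equivalence queries. Their algorithm introduces a variable for every monomial of degree at most $k$, so it takes time $n^{O(k)}$. As evidence that $k$ must stay bounded, they point out that the class contains DNF formulae with about $k$ terms.

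Much is now known about such formulae. Daniely and Shalev-Shwartz [DS16] proved hardness for $\omega(\log n)$ terms from an assumption on random SAT. Daniely and Vardi [DV21] reached $\omega(1)$ terms using local pseudorandom generators. Under the conjecture of Applebaum and Lovett [AL16], their reduction gives the bound $n^{\Omega(\log k)}$. Recently Vardi [V26] derived hardness of juntas, and hence of DNF, from subexponential Learning with Errors (LWE). Writing a $t$-junta as a $2^t$-term DNF cannot give an exponent above $O(\log k)$, because $t$-juntas are learnable in time $n^{O(t)}$. Exponents polynomial in $k$ are known for intersections of $k$ halfspaces [DV21, T24]. We know of none for programs with $k$ sinks.

In this paper we obtain the exponent $\Omega(\sqrt k)$ for constant $k$ from the same conjecture. For $k=(\log n)^\kappa$, $\kappa<2$, we obtain nearly the same exponent from nearly exponential hardness of LWE.

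The gain comes from the parities at the leaves. To evaluate a sum, we let the tests of a decision list locate it approximately, and we let the leaf use its residue modulo a power of two. Each list may abstain but does not err. For a sum of $m$ bits, with tests and leaves of degree $O(m/C)$, we find $O(C^2)$ lists that never all abstain.

With membership queries, $k$-term DNF is learnable in time $2^{\tilde O(\sqrt k)}n^{O(1)}$ [ANPS25]. Hence DNF formulae say nothing about programs with $(\log n)^{1.99}$ sinks. Under our assumptions, we show that hardness sets in at $\omega(\log n)$ sinks. For a subclass that contains the hard instances from the first assumption, this threshold is exact.

The ingredients have precedents. Approximate counting by random DNF formulae goes back to Ajtai [A83]. The low degree of residues modulo a prime power is classical (see [BBR94]). Alman and Williams [AW15] combine an estimate of a sum with a polynomial that is correct near the estimate. We exchange concept and example as in [PW90, DV21], and expand into monomials as in [KS09, T24]. Membership queries are removed by the signature method of Angluin and Kharitonov [AK95], together with a form of the tensor test of [ALMSS98].

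Two gaps remain. We do not determine the exponent between $\sqrt k$ and $k$ for arbitrary hypotheses. We also do not decide whether the full class with $O(\log n)$ sinks is learnable with membership queries.

Section 2 gives definitions and assumptions, and section 3 constructs the lists. Sections 4 and 5 treat learning without and with membership queries. Section 6 observes that the exponent $k$ is unconditionally necessary for the kind of hypotheses used in [BBTV97].

## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$ and $\log=\log_2$. A *term* is a conjunction of literals. A *parity* is an affine function over $GF(2)$, possibly constant. Polynomials are over $GF(2)$, and $\sigma^S=\prod_{i\in S}\sigma_i$.

### 2.1 Decision lists and branching programs

The decision list $[(t_1,g_1),\ldots,(t_L,g_L)]$, with $t_L=1$, outputs the value of the *leaf* $g_j$ belonging to the first *test* $t_j$ that holds. A width two branching program is *monotone* if it has exactly one rejecting sink [BDFP86].

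**Definition 1** The class $\mathcal U_k$ consists of the ORs of at most $k$ decision lists whose tests are literals and whose leaves are parities. The class $\mathcal S_k$ consists of the ORs of at most $k$ functions "if $T$ then $g_1$ else $g_0$", where $T$ is a term and $g_0,g_1$ are parities.

Testing the negated literals of $T$ one at a time shows that $\mathcal S_k\subseteq\mathcal U_k$. Every $k$-term DNF is in $\mathcal S_k$. The next fact follows from [BTW98], and we include the short proof.

**Fact 1** *Every function in $\mathcal U_k$ on $n$ variables has a monotone width two program of size $O(kn^2)$ with at most $k+1$ sinks.*

**Proof** Regard the two nodes of a level as a one-bit register $r$. Evaluate a list backwards, starting with $r=g_L$. For an item $(t,g)$, perform
$$r\leftarrow r\oplus g,\qquad r\leftarrow r\wedge\neg t,\qquad r\leftarrow r\oplus g,$$
reading one variable at a time. This sets $r=g$ if $t$ holds and leaves $r$ unchanged otherwise. After repeated tests are deleted, a list has $O(n)$ items.

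At the end of a list, the node $r=1$ is an accepting sink. The node $r=0$ starts the next list, or rejects if there is none. ∎

It therefore suffices to prove lower bounds for $\mathcal U_k$.

### 2.2 Learning models

A PAC learner must, under every distribution, output with probability at least $19/20$ a hypothesis of error at most $1/20$. Hypotheses are arbitrary, and the time to evaluate them counts as running time. Such a learner predicts the label of a fresh example with probability at least $0.9$. When we run a learner on other data, we stop it at its stated resource bounds.

An exact learner with $Q$ equivalence queries gives a PAC learner with $O(Q\log Q)$ examples, the same bound on membership queries, and polynomially related running time [Ang88]. So our proofs in sections 4 and 5 need only consider PAC learners.

### 2.3 Assumptions

Let
$$P_{a,b}(z)=z_1\oplus\cdots\oplus z_a\oplus \mathrm{MAJ}(z_{a+1},\ldots,z_{a+b}).$$
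For a uniform secret $\sigma\in\{0,1\}^N$, a sample of Goldreich's generator [G00] is a pair $(I,P_{a,b}(\sigma_I))$. Here $I$ is a random tuple of $a+b$ distinct indices.

**Assumption 1** (XOR-MAJ) *There is $\gamma>0$ such that for every large constant $b$ there is a constant $a$ with the following property. No randomized polynomial time algorithm distinguishes, with advantage above $1/3$ for all large $N$, between $\lfloor N^{\gamma b}\rfloor$ samples and the same number of random tuples with independent random labels.*

The conjecture of [AL16], as stated in [DV21, Section 2.2], allows $N^s$ samples whenever $a\ge5s$ and $b>36s$. It implies Assumption 1 with $\gamma=1/37$.

Let $q$ be the least prime above $d^2$. For a uniform secret $s\in Z_q^d$, an LWE sample is $(a,a\cdot s+e)$. Here $a$ is uniform in $Z_q^d$ and $e$ is a rounded Gaussian of standard deviation $q/d$. For large $d$ we have $|e|\le q/10$ except with probability $2^{-d}$.

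**Assumption 2** (LWE$(\beta)$, for $0<\beta<1$) *No randomized algorithm running in time $2^{d^\beta}$ distinguishes LWE samples from uniform pairs with advantage above $1/3$ for all large $d$.*

By Regev's reduction [R09], this holds unless worst-case lattice problems with polynomial approximation factors have quantum algorithms running in time $2^{O(d^\beta)}$.

In section 5 we also use one-way functions secure against polynomial size circuits, through the following fact.

**Fact 2** [R90, G04] *If such functions exist, there is a signature scheme with deterministic signing and verification that has the following property. No polynomial size circuit, given the public key and signatures of messages of its choice, can sign a new message with non-negligible probability.*

## 3 Counting with few decision lists

In this section we prove three unconditional lemmas. The first estimates a weighted sum by lists that may abstain. Abstention is written $\bot$.

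**Lemma 3.1** *Let $m,w$ be positive integers, and let $0<\epsilon\le1/12$ satisfy*
$$\epsilon w\ge 2\ln(6m/\epsilon).\tag{1}$$
*Let $p(\sigma)=\sum_{i=1}^m\lambda_i\sigma_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. There is a random choice of*
$$K=\left\lceil \frac{2(m+2)}{\epsilon w}\right\rceil$$
*decision lists, each with at most $32^w$ items, whose tests are terms of at most $2w$ literals and whose leaves are numbers or $\bot$. For each $\sigma\in\{0,1\}^m$, the following hold with probability at least $1-e^{-m}$.*

*(a) Every number $\hat p$ output by one of the lists satisfies $|\hat p-p(\sigma)|<6\epsilon$.*

*(b) At least one list outputs a number.*

**Proof** Let $\xi$ be a random literal or constant. It is the variable $\sigma_i$ with probability $\lambda_i/3$, the constant 1 with probability $1/3$, and the constant 0 otherwise. At a given $\sigma$ it is true with probability
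$$\pi=\frac{1+p(\sigma)}3\in[1/3,2/3].$$

Let $\Theta$ be the set of multiples of $\epsilon$ in $[1/4,3/4]$, so $|\Theta|\le1/\epsilon$. For each $\theta\in\Theta$, draw two DNF formulae, with all choices independent:

- $A_\theta$ has $\lceil3m\theta^{-w}\rceil$ terms, each a conjunction of $w$ copies of $\xi$.
- $B_\theta$ has $\lceil3m(1-\theta)^{-w}\rceil$ terms, each a conjunction of $w$ copies of $\neg\xi$.

One list consists of two parts, followed by the item $(1,\bot)$.

1. The first part has an item $(T\wedge T',\bot)$ for all terms $T$ of $A_\theta$ and $T'$ of $B_{\theta'}$ with $\theta-\theta'\ge2\epsilon$.
2. The second part has an item $(T,3\theta-1)$ for each term $T$ of each $A_\theta$, in decreasing order of $\theta$.

By (1), the formulae $A_\theta$ have at most $(6m/\epsilon)4^w\le e^{w/24}4^w<4.2^w$ terms in total, and so do the $B_\theta$. Hence the list has at most $32^w$ items. We draw $K$ such lists independently.

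Fix $\sigma$ and consider one list. Let $\theta_-$ and $\theta_+$ be $\pi$ rounded down and up to a multiple of $\epsilon$. Both lie in $\Theta$. Call the list *sound* if $A_{\theta_-}(\sigma)=B_{\theta_+}(\sigma)=1$. We have
$$\Pr[A_{\theta_-}(\sigma)=0]\le\exp\left(-3m(\pi/\theta_-)^w\right)\le e^{-3m},$$
and the same bound holds for $B_{\theta_+}$.

Suppose that the list is sound and no test of its first part holds. Since $A_{\theta_-}(\sigma)=1$, it outputs $3\theta-1$ for some $\theta\ge\theta_-$ with $A_\theta(\sigma)=1$. Since $B_{\theta_+}(\sigma)=1$ and the first part was passed, $\theta\le\theta_++\epsilon$. Thus $|\theta-\pi|<2\epsilon$, and the output differs from $p(\sigma)$ by less than $6\epsilon$.

If a test of the first part holds, then either $A_\theta(\sigma)=1$ for some $\theta\ge\pi+\epsilon$, or $B_\theta(\sigma)=1$ for some $\theta\le\pi-\epsilon$. For $\theta\ge\pi+\epsilon$, a union bound gives
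$$\Pr[A_\theta(\sigma)=1]\le6m(\pi/\theta)^w\le 6me^{-\epsilon w}.$$
The other case is symmetric. So the list stops in its first part with probability at most $(6m/\epsilon)e^{-\epsilon w}\le e^{-\epsilon w/2}$.

Both (a) and (b) hold unless some list is unsound or all lists stop in their first parts. By (1), $K\le m+2$. The failure probability is therefore at most
$$2Ke^{-3m}+e^{-K\epsilon w/2}\le\left(2(m+2)e^{-2m}+e^{-2}\right)e^{-m}\le e^{-m}.\qquad∎$$

The second lemma is the classical statement about residues. It supplies the leaves.

**Lemma 3.2** *Let $R$ be a power of two, let $h_1,\ldots,h_m\in Z_R$, and let $\psi:Z_R\to GF(2)$. Then $\psi(\sum_ih_i\sigma_i)$ is a polynomial in $\sigma$ of degree less than $R$. Each coefficient is computable in time polynomial in $R$ and $m$.*

**Proof** In $GF(2)[X]/(X^R)$ we have $(1+X)^R=1$, and the powers $(1+X)^t$, $0\le t<R$, form a basis. Let $\Psi$ be the linear functional with $\Psi((1+X)^t)=\psi(t)$. Put $c_i=(1+X)^{h_i}-1$. Then
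$$\psi\Big(\sum_ih_i\sigma_i\Big)=\Psi\Big(\prod_i(1+\sigma_ic_i)\Big)=\sum_S\Psi\Big(\prod_{i\in S}c_i\Big)\sigma^S.$$
Each $c_i$ is divisible by $X$, so the products with $|S|\ge R$ vanish. ∎

A *$(K,L,D)$-formula* is an OR of $K$ decision lists of at most $L$ items each, whose tests are terms of at most $D$ literals and whose leaves are polynomials of degree at most $D$. The third lemma turns such a formula into an example, and its input into a concept.

**Lemma 3.3** *Let $n\ge2KL(2N+1)^D$. There is a function $f_\sigma\in\mathcal U_K$ on $n$ variables for each $\sigma\in\{0,1\}^N$, and a string $x(\Phi)\in\{0,1\}^n$ for each $(K,L,D)$-formula $\Phi$ on $N$ variables, such that*
$$f_\sigma(x(\Phi))=\Phi(\sigma).$$
*The string $x(\Phi)$ is computable from $\Phi$ in time $n^{O(1)}$.*

**Proof** For $i\in[K]$ and $j\in[L]$, introduce a variable $y_{i,j,T}$ for each term $T$ of at most $D$ literals, and a variable $z_{i,j,S}$ for each $S\subseteq[N]$ with $|S|\le D$. There are at most $n$ such variables.

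In $x(\Phi)$, set $y_{i,j,T}=1$ exactly when $T$ is the $j$-th test of the $i$-th list. Set $z_{i,j,S}$ to the coefficient of $\sigma^S$ in the corresponding leaf. All other variables are zero.

The $i$-th list of $f_\sigma$ has $L$ consecutive groups of items, followed by $(1,0)$. Group $j$ consists of the items
$$\Big(y_{i,j,T},\ \bigoplus_{S:\,\sigma^S=1}z_{i,j,S}\Big)\qquad\text{for all $T$ with } T(\sigma)=1.$$
On $x(\Phi)$, a test of group $j$ holds exactly when the $j$-th test of the $i$-th list of $\Phi$ holds at $\sigma$. The parity then equals the value of the corresponding leaf at $\sigma$. ∎

## 4 Learning without membership queries

In this section we prove the two bounds on the exponent. We begin with a constant number of sinks, which is the setting of [BBTV97].

**Theorem 4.1** *Under Assumption 1 there is $\delta>0$ such that the following holds for every constant $k\ge25$. No polynomial time algorithm without membership queries learns $\mathcal U_k$ from $O(n^{\delta\sqrt k})$ examples or equivalence queries. In particular, no such learner runs in time $O(n^{\delta\sqrt k})$.*

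**Proof** Put $C=\lfloor\sqrt k/5\rfloor$, so that $C\ge\sqrt k/10$. Let $R$ be a power of two that is sufficiently large in terms of $C$. Put $b=CR$ and take $a$ from Assumption 1. All of these are constants.

We first write $P_{a,b}$ as a $(k,32^R,2R)$-formula. Apply Lemma 3.1 to the $b$ inputs of the majority, with
$$m=b,\qquad\lambda_i=1/b,\qquad w=R,\qquad\epsilon=1/(12C).$$
Condition (1) reads $R/(12C)\ge2\ln(72C^2R)$, which holds for large $R$. The number of lists is
$$\lceil24C^2+48C/R\rceil\le25C^2\le k.$$
Since $2^be^{-b}<1$, we can fix lists that satisfy (a) and (b) on all inputs.

If a list outputs $\hat p$, the Hamming weight of the $b$ inputs lies in the open interval of radius $6\epsilon b=R/2$ around $b\hat p$. The integers in this interval are distinct modulo $R$. So on the inputs that reach this leaf, the majority is a function of the weight modulo $R$. By Lemma 3.2 it agrees there with a polynomial of degree less than $R$.

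Replace the leaf by that polynomial plus $z_1\oplus\cdots\oplus z_a$, and replace every $\bot$ by 0. Each list now outputs either 0 or $P_{a,b}(z)$, and at least one outputs $P_{a,b}(z)$. Their OR is therefore $P_{a,b}$.

For a tuple $I$, let $\Phi_I$ be this formula applied to the variables $\sigma_I$. Lemma 3.3, with $n=\Theta(N^{2R})$, turns a sample $(I,P_{a,b}(\sigma_I))$ into a correctly labeled example $x(\Phi_I)$ of $f_\sigma\in\mathcal U_k$. These examples are independent and identically distributed. The number available is
$$\lfloor N^{\gamma CR}\rfloor=\Omega(n^{\gamma C/2})=\Omega(n^{\gamma\sqrt k/20}).$$

Take $\delta=\gamma/21$, which leaves room for the logarithmic factor of section 2.2. Run the supposed learner on these examples, and accept if its hypothesis predicts the label of one unused example. We accept samples of the generator with probability at least $0.9$, and random labels with probability at most $1/2$. This contradicts Assumption 1. ∎

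When $k$ grows, the same construction decrypts Regev's encryption [R09], and the assumption on a particular predicate is not needed.

**Theorem 4.2** *Assume LWE$(\beta)$. Let $0<\kappa<2$, let $1\le\tau<\beta(1+\kappa/2)$, and let $k=\lceil(\log n)^\kappa\rceil$. Then $\mathcal U_k$ is not learnable from examples or equivalence queries in time $2^{O((\log n)^\tau)}$.*

**Proof** Choose $\rho$ with $2/(2+\kappa)<\rho<\beta/\tau$. Then $1/2<\rho<1$. For a large dimension $d$, put $n=2^{\lceil d^\rho\rceil}$, and let $R$ be a power of two with $R=\Theta(d^\rho/\log^2d)$. Let $\sigma\in\{0,1\}^m$ consist of the binary digits of the secret $s$ and one extra bit equal to 1. Thus $m=\Theta(d\log d)$.

Given a pair $(a,b)$, choose a random label $\mu\in\{0,1\}$ and put $c=b+\mu\lfloor q/2\rfloor \bmod q$. From $(a,c)$ we compute rationals $\alpha_i\in[0,1)$ such that, whatever $s$ is,
$$\frac{c-a\cdot s}{q}\equiv\sum_i\alpha_i\sigma_i\pmod 1.$$
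For an LWE sample with $|e|\le q/10$, this number is within $1/8$ of $\mu/2$ modulo 1.

Write $R\alpha_i=h_i+m\lambda_i$, where $h_i$ is an integer and $0\le\lambda_i<1/m$. With $h(\sigma)=\sum_ih_i\sigma_i$ and $p(\sigma)=\sum_i\lambda_i\sigma_i$, we have
$$\sum_i\alpha_i\sigma_i=\frac{h(\sigma)+m\,p(\sigma)}R.$$

Draw the lists of Lemma 3.1 for $p$, with $w=R$ and $\epsilon=R/(48m)$. For large $d$ we have $\epsilon\le1/12$. Condition (1) holds because $\epsilon w=d^{2\rho-1-o(1)}$. The number of lists is
$$O(m^2/R^2)=d^{2-2\rho+o(1)}\le d^{\rho\kappa}\le k.$$

If $|\hat p-p(\sigma)|<6\epsilon$, replacing $p(\sigma)$ by $\hat p$ changes the sum by less than $6\epsilon m/R=1/8$. Then $(h(\sigma)+m\hat p)/R$ is at distance less than $1/4$ from $\mu/2$ modulo 1. So, given $\hat p$, the label is obtained from $h(\sigma)\bmod R$ by rounding. Replace each leaf $\hat p$ by the polynomial that Lemma 3.2 gives for this rounding, and replace each $\bot$ by 0.

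We obtain a random $(k,32^R,2R)$-formula $\Phi$, constructed from $(a,c)$ alone. For an LWE sample, $\Phi(\sigma)=\mu$ except with probability $2^{-d}+e^{-m}$. Lemma 3.3 needs $2^{O(R\log d)}\le n$ variables, and the example $(x(\Phi),\mu)$ is produced in time $n^{O(1)}$.

Generate $2^{O((\log n)^\tau)}$ independent examples in this way. Run the learner and test its hypothesis on one further example. The total time is $2^{O(d^{\rho\tau})}\le2^{d^\beta}$.

For LWE samples and any fixed $s$, the sequence of examples is within statistical distance $o(1)$ of independent, identically distributed examples labeled correctly by $f_\sigma$. So the prediction is correct with probability at least $0.9-o(1)$. For uniform pairs, $\mu$ is independent of $(a,c)$, and the probability is at most $1/2$. This contradicts LWE$(\beta)$. ∎

**Corollary 4.1** *Assume LWE$(\beta)$ for every $\beta<1$. For fixed $0<\kappa<2$ and $\epsilon>0$, and $k=\lceil(\log n)^\kappa\rceil$, the class $\mathcal U_k$ is not learnable from examples or equivalence queries in time $n^{k^{1/2-\epsilon}}$.*

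**Proof** We may assume $\epsilon<1/2$. Take $\tau=1+\kappa(1/2-\epsilon)$ and $\beta$ close to 1. ∎

## 5 Learning with membership queries

In this section the learner has membership queries, together with examples or equivalence queries. We prove the following theorem.

**Theorem 5.1** *Suppose that there are one-way functions secure against polynomial size circuits. Under Assumption 1, the following hold for $\mathcal C=\mathcal S$ and for $\mathcal C=\mathcal U$. Under LWE$(\beta)$ with $\beta>2/3$, they hold for $\mathcal C=\mathcal U$.*

*(i) No algorithm learns $\mathcal C_k$, for all $k$, in time $2^{O(k)}n^{O(1)}$ with at most $2^{k/6}n^{O(1)}$ membership queries.*

*(ii) If $k(n)=\omega(\log n)$, then $\mathcal C_{k(n)}$ is not learnable in polynomial time with membership queries.*

First we show that a single sink checks an entire system of quadratic equations with constant probability.

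Fix such a system in $u\in GF(2)^m$. Let $G$ be an $m'\times m$ matrix, with $m'=m^{O(1)}$, such that $Gu$ has at least $m'/4$ ones for every $u\ne0$. A Reed–Solomon code concatenated with a Hadamard code provides one. Call a triple $v=(u,Z,y)$ *valid* if $u$ solves the system, $Z=uu^T$, and $y=Gu$.

**Lemma 5.1** *There is a random function $t\in\mathcal S_1$ that vanishes on all valid triples and satisfies $\Pr[t(v)=1]\ge1/8$ for every invalid $v$.*

**Proof** Consider the equations $y=Gu$, together with the equations of the system in which each $u_iu_j$ is replaced by $Z_{ij}$. All are affine in $v$. Write them with right side zero, and let $g(v)$ be the sum of a uniformly random subset of their left sides. Independently choose a uniform index $i\in[m']$ and a uniform $r\in GF(2)^m$. With $G_i$ the $i$-th row of $G$, put
$$t(v)=g(v)+G_iZr+y_i\,(u\cdot r).$$
For each value of $y_i$ this is a parity, so $t\in\mathcal S_1$. It vanishes on valid triples.

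Let $v$ be invalid. If an affine equation fails, then $g(v)$ is a uniform bit and $t(v)=1$ with probability $1/2$. Otherwise $Z\ne uu^T$ and $t(v)=G_i(Z+uu^T)r$. The vector $(Z+uu^T)r$ is nonzero with probability at least $1/2$. In that case $t(v)=1$ for at least a quarter of the indices $i$. ∎

Next we use these functions in the argument of Angluin and Kharitonov [AK95].

**Lemma 5.2** *Let $\mathcal C\in\{\mathcal S,\mathcal U\}$, and assume the one-way functions of Theorem 5.1. If (i) or (ii) fails, then $\mathcal C_{\lceil\log n\rceil}$ is PAC learnable in polynomial time without membership queries.*

**Proof** Let $A$ be a PAC learner that violates (i) or (ii). Let $f\in\mathcal C_{\lceil\log n\rceil}$ be the target and $D$ the distribution.

Generate signature keys with security parameter $n$. Introducing a variable for each gate of the verification circuit gives a quadratic system in $m=n^{O(1)}$ variables. Its solutions $u$ consist of a message $x\in\{0,1\}^n$, a correct signature of $x$, and the resulting gate values. Let $v(x)$ be the valid triple obtained by signing $x$. It has length $n'$, where $n\le n'\le n^{O(1)}$.

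Put $j=\lceil B\log n\rceil$, for a constant $B$ chosen below. Draw $t_1,\ldots,t_j$ independently from Lemma 5.1, and define
$$F(v)=f(x)\vee t_1(v)\vee\cdots\vee t_j(v),$$
where $x$ is the message part of $v$. Then $F\in\mathcal C_k$ for $k=j+\lceil\log n\rceil$, and $F(v(x))=f(x)$. In case (ii), $k\le k(n')$ for large $n$. In both cases $A$ learns $F$ in time $n^{O(1)}$ with at most $2^{j/6}n^c$ membership queries, where $c$ does not depend on $B$.

We simulate $A$, giving it $(v(x),f(x))$ for each example $(x,f(x))$. Membership queries are answered as follows.

- If the query is invalid, answer 1.
- If it is valid and its message has occurred in an example, answer with the known label.
- Otherwise, stop.

The last case is a forgery. By Fact 2 it has negligible probability, since the examples can be fixed inside a forging circuit.

Apart from this case, the simulation differs from a run with target $F$ only if all of $t_1,\ldots,t_j$ vanish on some invalid query. The simulation does not depend on these functions. So this event has probability at most
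$$2^{j/6}n^c\,(7/8)^j.$$
Since $\log(8/7)>0.19>1/6$, this is $o(1)$ for large $B$.

Thus, with probability at least $19/20-o(1)$, we obtain $h$ such that $x\mapsto h(v(x))$ has error at most $1/20$ under $D$. Standard boosting restores the required confidence and accuracy. ∎

**Proof of Theorem 5.1** By Lemma 5.2 it suffices to show that $\mathcal C_{\lceil\log n\rceil}$ is not PAC learnable in polynomial time.

Under LWE$(\beta)$ with $\beta>2/3$, apply Theorem 4.2 with $\kappa=\tau=1$.

For the other case we use [DV21, Theorem 3.1]. It states that DNF formulae with $\omega(1)$ terms are not PAC learnable in polynomial time, provided that for every $s>1$ some fixed predicate makes $N^s$ samples of Goldreich's generator pseudorandom up to advantage $1/3$. Assumption 1 supplies these predicates, and both classes contain all $\lceil\log n\rceil$-term DNF formulae. ∎

**Corollary 5.1** *With membership and equivalence queries, $\mathcal S_k$ is learnable in polynomial time for $k=O(\log n)$. Under Assumption 1, and given the one-way functions of Theorem 5.1, it is not so learnable for $k=\omega(\log n)$.*

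**Proof** Read the variables in their natural order, keeping the current values of the $k$ terms and the $2k$ parities. This gives an ordered binary decision diagram of width $8^k$. Diagrams with a known order are learnable in time polynomial in their size [GG95]. The second statement is Theorem 5.1(ii). ∎

## 6 Decision lists of low degree as hypotheses

The hypotheses of [BBTV97] are nested differences of subspaces in the space of monomials of degree at most $k$. They can be written as decision lists with constant leaves whose tests are polynomials of degree at most $k$. For such hypotheses, Angluin's method of approximate fingerprints [Ang90] gives the exponent $k$ with no assumption.

**Proposition 6.1** *Let $r\ge1$ and $n>r^2+r$. Consider a deterministic learner for $\mathcal U_k$ that uses only equivalence queries. Suppose that its hypotheses, including its output, are decision lists with constant leaves and tests of degree at most $r$. Then it proposes at least $(n/(r^2+r))^k$ hypotheses in the worst case.*

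**Proof** Choose $k$ independent uniform sets of $r+1$ variables, and let the target be the OR of their conjunctions. Every such target rejects all points with at most $r$ ones. A point with at most $r$ zeros is rejected with probability at most $((r^2+r)/n)^k$.

Given a hypothesis, take its first test that is not identically zero. A nonzero function of degree at most $r$ is nonzero somewhere in every Hamming ball of radius $r$. To see this, translate the center to the origin and take a minimal monomial.

If the leaf of this test is 1, return as a counterexample a point with at most $r$ ones where the test holds. If the leaf is 0, return such a point with at most $r$ zeros. Each answer eliminates targets of total probability at most $((r^2+r)/n)^k$. If there are fewer hypotheses than claimed, some target is consistent with all the answers, and it differs from every hypothesis. ∎
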